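\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\e}{\mathrm e}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{o_{\P}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\sE}{\mathsf E}
\newcommand{\sF}{\mathsf F}
\newcommand{\sH}{\mathsf H}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\tod}{\overset{\mathrm{law}}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\Id}{Id}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
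\numberwithin{equation}{section}

\begin{document}

\title[Face numbers at the threshold]{Positive hulls of random walks: a limit law for face numbers at the threshold and an application to compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the limit distribution of the number of $k$-faces of the cone generated by a symmetric random walk in the critical window of its threshold, where so far the expectation was known. For fixed $k\geq1$ and under a weak moment condition, the proportion of faces has a non-degenerate limit, with a parameter determined by the concave majorant of Brownian motion. We show that this limit is not distribution-free, prove a variance bound which is, and obtain laws of large numbers for growing $k$. As an application, we describe the proportion of sparse monotone signals recovered by a single Gaussian matrix.
\end{abstract}

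\maketitle

\section{Introduction}

This paper is concerned with the distribution of the face numbers of a random cone at its threshold. Consider a random walk $S_j=\xi_1+\dots+\xi_j$ in $\R^d$ whose steps are independent and have a common symmetric density, which may depend on $d$. Put
\[
C_n^B:=\pos\{S_1,\dots,S_n\},\qquad R_{n,k}:=\frac{f_k(C_n^B)}{\binom nk},\qquad 0\le k<d\le n,
\]
where $f_k$ counts $k$-dimensional faces. By a formula of Godland and Kabluchko \cite[Corollary~2.12]{GK}, the expectation $\E R_{n,k}$ does not depend on the law of the steps. Kabluchko and Steigenberger \cite[Theorem~4.1]{KS} expressed it through the $r$-Lah distribution with $r=1/2$ and located its threshold. For fixed $k$ and $d\to\infty$, the expectation tends to $1$ if $(k+\frac12)(\log n)/d$ has a limit smaller than $1$, and to $0$ if the limit is larger than $1$. In the critical window
\begin{equation}\label{window}
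\mu:=\Bigl(k+\frac12\Bigr)\log n=d+c\sqrt d+o(\sqrt d),\qquad c\in\R,
\end{equation}
they obtained
\begin{equation}\label{old}
\E R_{n,k}\longrightarrow\Phi(-c),
\end{equation}
where $\Phi$ is the standard normal distribution function.

Since $0\le R_{n,k}\le1$, the first two statements determine the behaviour of $R_{n,k}$ itself. For $k\ge1$, the third one does not. We will prove that, under a weak moment condition,
\begin{equation}\label{new}
R_{n,k}\tod\Phi\Bigl(\frac{-c+\sqrt{\rho_k}\,Z}{\sqrt{1-\rho_k}}\Bigr),\qquad Z\sim\mathcal N(0,1),
\end{equation}
and identify the constant $\rho_k\in(0,1)$; see Theorem~\ref{main}. Taking expectations gives back \eqref{old}. The limit is random because the initial part of the walk is relevant to almost all potential faces at once. Some condition on the steps is needed, since very widely spread step lengths lead to a different limit. For arbitrary steps we bound the variance of $R_{n,k}$ by a quantity of the optimal order $1/k$. For Gaussian steps we show that $R_{n,k}-\E R_{n,k}\to0$ in every regime with $k\to\infty$.

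The study of such thresholds goes back to Vershik and Sporyshev \cite{VS} and Donoho and Tanner \cite{DT}. Convex hulls of random walks, also with growing $k$, were treated by Kabluchko and Marynych \cite{KM}, and limit theorems for an extension of the $r$-Lah distribution are due to Iksanov, Kabluchko, Marynych and Wachtel \cite{IKMW}. The Lah distributions encode expected face numbers. For \eqref{new} we need the probability that several given sets span faces simultaneously, for which we know no exact formula.

Section~\ref{sec2} recalls conic intrinsic volumes and defines the critical dimension of a cone. Section~\ref{sec3} contains auxiliary results on critical dimensions and the computation of $\rho_k$. The theorems on $C_n^B$ are stated and proved in Section~\ref{sec4}, and Section~\ref{sec5} applies them to the recovery of monotone signals.

\section{Conic intrinsic volumes and the critical dimension}\label{sec2}

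All cones are convex and polyhedral. Gaussian vectors and matrices have independent $\mathcal N(0,1)$ entries unless a covariance is specified. We refer to \cite{ALMT,AL} for the facts recalled in this section.

Let $\Pi=\Pi_K$ be the metric projection onto a cone $K\subseteq\R^N$, and let $K^\circ$ be the polar cone. By Moreau's theorem, $y=\Pi_Ky+\Pi_{K^\circ}y$ is the only decomposition of $y$ into orthogonal elements of $K$ and $K^\circ$. The function $|\Pi y|=\operatorname{dist}(y,K^\circ)$ is sublinear, the gradient of $|\Pi y|^2/2$ is $\Pi y$, and
\begin{equation}\label{firm}
|\Pi y-\Pi y'|^2\le\ip{\Pi y-\Pi y'}{y-y'}.
\end{equation}
For a subcone $K'\subseteq K$, Moreau's theorem gives $\ip{\Pi_Ky}{\Pi_{K'}y}\ge|\Pi_{K'}y|^2$, so that
\begin{equation}\label{sub}
|\Pi_Ky-\Pi_{K'}y|^2\le|\Pi_Ky|^2-|\Pi_{K'}y|^2 .
\end{equation}
At almost every $y$, the derivative of $\Pi$ is the orthogonal projection $P(y)$ onto the span of the smallest face containing $\Pi y$.

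Let $g$ be a Gaussian vector and let $V_K$ be the rank of $P(g)$. The probabilities $\P[V_K=j]$ are the conic intrinsic volumes of $K$. Given $V_K$, the variable $|\Pi g|^2$ is chi-squared with $V_K$ degrees of freedom. We write
\[
\delta(K):=\E V_K=\E|\Pi g|^2,\qquad m(K):=\E\,\Pi g .
\]
By the Gaussian Poincar\'e inequality,
\begin{equation}\label{var}
\Var V_K+2\delta(K)=\Var|\Pi g|^2\le4\delta(K).
\end{equation}
For an orthogonal sum of cones, $V$ is the sum of the corresponding independent variables, and $V_{K^\circ}$ has the law of $N-V_K$. For the Weyl chambers
\[
A^{(n)}=\{x_1\ge\dots\ge x_n\},\qquad B^{(n)}=\{x_1\ge\dots\ge x_n\ge0\},
\]
$V$ is distributed as a sum of independent Bernoulli variables with parameters $1/j$ and $1/(2j)$, $j=1,\dots,n$, respectively \cite{KVZ1}. Thus $\delta(A^{(n)})=H_n$ and $\delta(B^{(n)})=H_n/2$, where $H_n$ is the harmonic number.

\begin{dfn}
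Let $a_1,a_2,\dots$ be independent Gaussian vectors in $\R^N$, the same for all cones under consideration. Put $K[j]:=K\cap a_1^\perp\cap\dots\cap a_j^\perp$. The \emph{critical dimension} of $K$ is $D(K):=\min\{j\ge0:K[j]=\{0\}\}$.
\end{dfn}

The kinematic formula \cite[Section~5]{AL} says that, after averaging over $a_1,\dots,a_j$,
\begin{equation}\label{kin}
V_{K[j]}\text{ has the law of }(V_K-j)_+ .
\end{equation}
The Crofton formula and the interlacing inequalities \cite[Proposition~5.9]{ALMT} give
\begin{equation}\label{inter}
\P[V_K\le j-1]\le\P[D(K)\le j]\le\P[V_K\le j].
\end{equation}
Hence there is a coupling with $0\le D(K)-V_K\le1$, and
\begin{equation}\label{Dmom}
0\le\E D(K)-\delta(K)\le1,\qquad\E(D(K)-\delta(K))^2\le4\delta(K)+2 .
\end{equation}

\begin{dfn}
Let $g,g'$ be independent Gaussian vectors. The \emph{overlap function} of the cones $K,K'$ is
\[
\Psi_{K,K'}(s):=\E\bigl\langle\Pi_Kg,\Pi_{K'}(sg+\sqrt{1-s^2}\,g')\bigr\rangle,\qquad s\in[-1,1].
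\]
\end{dfn}

If $\sum_rX_r$ and $\sum_rX_r'$ are the Hermite expansions of $\Pi_Kg$ and $\Pi_{K'}g$, then $\Psi_{K,K'}(s)=\sum_rs^r\E\ip{X_r}{X_r'}$. Both $\sum_r\E|X_r|^2$ and $\sum_rr\E|X_r|^2=\E\operatorname{tr}P(g)$ equal $\delta(K)$. Consequently,
\begin{equation}\label{lip}
|\Psi_{K,K'}|\le\sqrt{\delta(K)\delta(K')},\qquad|\Psi_{K,K'}'|\le\sqrt{\delta(K)\delta(K')} .
\end{equation}

\section{Properties of the critical dimension}\label{sec3}

\subsection{Joint fluctuations}
Fix $p\in\N$. We consider a sequence of $p$-tuples of cones $K_1,\dots,K_p\subseteq\R^N$ and numbers $\nu\to\infty$ such that, for all $i,l$ and $s\in[-1,1]$,
\begin{equation}\label{ass}
\delta(K_i)/\nu\to1,\qquad\Psi_{K_i,K_l}(s)/\nu\to\psi_{il}(s).
\end{equation}
There is no restriction on $N$, which will be exponentially large in $\nu$ in our application. By \eqref{lip}, each $\psi_{il}$ is a $1$-Lipschitz map of $[-1,1]$ into itself, and $\psi_{ii}(1)=1$. We extend it to $\R$ by constants. For $0<x<1$, let $q_{il}(x)$ be the unique solution of $q=\psi_{il}(xq)$.

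\begin{prop}\label{joint}
Under \eqref{ass}, the vector $\bigl((D(K_i)-\delta(K_i))/\sqrt\nu\bigr)_{i\le p}$ converges in law to a centered normal vector with covariances $2\int_0^1q_{il}(x)^2\,dx$.
\end{prop}

For one cone, asymptotic normality is due to Goldstein, Nourdin and Peccati \cite{GNP}; see also \cite{Kab} for a Wiener chaos analysis. Lacking a published reference for several cones, we include a proof. It adds one constraint at a time, as in the cavity method for the perceptron \cite{Tal}, and requires two lemmas.

\begin{lem}\label{one}
Let $a$ be a Gaussian vector, $\delta=\delta(K)$ and $m=m(K)$. As $\delta\to\infty$, uniformly in $K$ and $N$,
\[
\delta-\delta(K\cap a^\perp)-1-\frac{\ip am^2-|m|^2}{\delta}\longrightarrow0\quad\text{in }L^2 .
\]
\end{lem}

\begin{proof}
Let $g$ be a Gaussian vector independent of $a$. Put $u=\Pi g$ and $\varphi(t)=|\Pi(g+ta)|^2$. Since $(K\cap a^\perp)^\circ=K^\circ+\R a$, the convex function $\varphi$ attains its minimum $|\Pi_{K\cap a^\perp}g|^2$ at some point $t_*$. With $\Delta=\varphi(0)-\varphi(t_*)$ we have $\delta-\delta(K\cap a^\perp)=\E[\Delta\mid a]$.

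For fixed $t$, the vectors $y=(g+ta)/\sqrt{1+t^2}$ and $z=(a-tg)/\sqrt{1+t^2}$ are independent and Gaussian, and almost surely
\[
\frac{\varphi'(t)}2=\ip z{\Pi y}+t|\Pi y|^2,\qquad
\frac{\varphi''(t)}2=\frac{|P(y)z|^2+2t\ip z{\Pi y}+t^2|\Pi y|^2}{1+t^2}.
\]
By the first formula and Gaussian concentration, for $0<t\le1$,
\begin{equation}\label{tstar}
\P[|t_*|\ge t]\le2\P[\varphi'(t)\le0]\le2\P\bigl[|\Pi y|\le\tfrac12\sqrt\delta\bigr]+2\e^{-t^2\delta/8}\le C\e^{-t^2\delta/C}
\end{equation}
with an absolute constant $C$. Since $0\le\Delta\le\min\{|u|^2,2|\ip au t_*|\}$, the Cauchy--Schwarz inequality, applied separately on $\{|t_*|>1\}$ and $\{|t_*|\le1\}$, yields $\E\Delta^4=O(1)$.

In the second formula, $|P(y)z|^2$ has the law of $|\Pi y|^2$, so \eqref{var} gives $\E|\varphi''(t)-2\delta|\le6\sqrt\delta$. The function $\varphi'$ is Lipschitz. By Taylor's formula and Fubini's theorem, for every fixed $r$,
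\[
\E\sup_{|t|\le r/\sqrt\delta}\bigl|\varphi(t)-\varphi(0)-2t\ip au-\delta t^2\bigr|\le12r^2/\sqrt\delta\longrightarrow0 .
\]
By \eqref{tstar}, for large $r$ both $t_*$ and the minimizer $-\ip au/\delta$ of the quadratic lie in this interval with probability close to $1$. Hence $\Delta-\ip au^2/\delta\to0$ in probability, and also in $L^2$ because the fourth moments are bounded.

Finally, $\E[\ip au^2\mid a]=\ip am^2+\ip a{\Gamma a}$, where $\Gamma$ is the covariance matrix of $u$. The Poincar\'e inequality gives $\|\Gamma\|\le1$. Thus $\ip a{\Gamma a}$ has mean $\delta-|m|^2$ and variance at most $2\delta$, and the claim follows.
\end{proof}

The next proof approximates the solution of a convex program by message passing, following Bayati and Montanari \cite{BM}, and uses the conditioning technique of Bolthausen \cite{Bol}. Non-separable and dimension-free versions of this method appear in \cite{BMN,Ree}. Contraction equations for the correlation of two convex estimators appear in \cite{BK}.

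\begin{lem}\label{overlap}
Assume \eqref{ass} and let $J/\nu\to x\in(0,1)$. Then, in probability,
\[
\ip{m(K_i[J])}{m(K_l[J])}/\nu\longrightarrow(1-x)q_{il}(x).
\]
\end{lem}

\begin{proof}
Since the cones may coincide, it suffices to treat the pair $K_1,K_2$. Write $\Pi_i=\Pi_{K_i}$. For vectors, $\op(1)$ refers to the Euclidean norm.

\emph{Step 1: a uniform law of large numbers.} Let $Y$ be a Gaussian matrix with $N$ rows and a fixed number of columns. We claim that, uniformly for $\lambda,\lambda'$ in bounded sets,
\begin{align}
Y^\top\Pi_i(Y\lambda)/\nu&=\lambda+\op(1),\label{U1}\\
\ip{\Pi_i(Y\lambda)}{\Pi_l(Y\lambda')}/\nu&=|\lambda||\lambda'|\,\psi_{il}\Bigl(\frac{\ip\lambda{\lambda'}}{|\lambda||\lambda'|}\Bigr)+\op(1),\label{U2}
\end{align}
where the main term in \eqref{U2} is $0$ if $\lambda$ or $\lambda'$ vanishes. For fixed $\lambda,\lambda'$, the scalar product in \eqref{U2} has variance $O(\nu)$ by the Poincar\'e inequality, so \eqref{U2} holds pointwise. In particular, the convex functions $|\Pi_i(Y\lambda)|^2/(2\nu)$ converge pointwise in probability to $|\lambda|^2/2$. Their gradients then converge locally uniformly, by \cite[Theorems~10.8 and~25.7]{Roc} applied along almost surely convergent subsequences. This is \eqref{U1}. Together with \eqref{firm} it gives, uniformly,
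\[
|\Pi_i(Y\lambda)-\Pi_i(Y\lambda')|^2/\nu\le|\lambda-\lambda'|^2+\op(1).
\]
The uniformity of \eqref{U2} follows by using a finite net.

\emph{Step 2: an iteration.} Take independent Gaussian vectors $g_1,g_2\in\R^N$ and Gaussian matrices $\sH\in\R^{J\times N}$, $\sZ\in\R^{N\times J}$. Put $\gamma_i=\sqrt{(1-x)/\nu}\,g_i$. Starting from a deterministic unit vector $u_1^0=u_2^0$, define
\[
w_i^t=-\sH u_i^t/\sqrt\nu,\qquad y_i^t=\gamma_i+\sZ w_i^t/\sqrt\nu,\qquad u_i^{t+1}=\Pi_iy_i^t .
\]
Fix $\tau\in\N$ and stop once $y_1^{\tau+1},y_2^{\tau+1}$ have been computed. Orthonormalize the vectors $u_i^t$ in order of appearance to get $e_1,e_2,\dots$, and the vectors $w_i^t$ to get $f_1,f_2,\dots$. In case of linear dependence, choose the next orthonormal vector by any measurable rule. Let $\sE$ and $\sF$ be the projections onto the spans of all $e_r$ and all $f_r$.

Whenever $e_r$ or $f_r$ is constructed, we reveal $h_r=\sH e_r$ or $z_r=\sZ f_r$. Each new direction is determined by $g_1,g_2$ and the vectors revealed before, and it is orthogonal to the earlier directions of its kind. Therefore $g_1,g_2$ and all $h_r,z_r$ are independent Gaussian vectors.

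We have $\ip{h_r}{h_{r'}}/\nu\to x\ind_{r=r'}$ in probability, and Step~1 applies to the matrix $Y$ with columns $g_1,g_2,z_1,z_2,\dots$. Induction on $t$ gives $|u_i^t|=1+\op(1)$ and
\begin{gather}
\ip{w_i^s}{w_l^t}=x\ip{u_i^s}{u_l^t}+\op(1),\notag\\
\ip{u_i^{s+1}}{u_l^{t+1}}=\psi_{il}\bigl((1-x)\ind_{i=l}+x\ip{u_i^s}{u_l^t}\bigr)+\op(1),\notag\\
\sE\sH^\top w_i^t/\sqrt\nu=-xu_i^t+\op(1),\qquad\sF\sZ^\top u_i^{t+1}/\sqrt\nu=w_i^t+\op(1).\label{stein}
\end{gather}
The maps $q\mapsto\psi_{12}(xq)$ and $q\mapsto\psi_{ii}(1-x+xq)$ are $x$-Lipschitz and have the fixed points $q_{12}(x)$ and $1$. Hence, up to terms $\op(1)$,
\begin{equation}\label{contr}
\begin{gathered}
|\ip{u_1^{\tau+1}}{u_2^{\tau+1}}-q_{12}(x)|\le2x^\tau,\\
|u_i^\tau-u_i^{\tau+1}|\le2x^{\tau/2},\qquad|w_i^\tau-w_i^{\tau+1}|\le2x^{\tau/2}.
\end{gathered}
\end{equation}

\emph{Step 3: a coupling.} Let $\sF_r$ project onto the span of the $f$'s constructed before $e_r$, and $\sE_r$ onto the span of the $e$'s constructed before $f_r$. With a further independent Gaussian matrix $G'$, put
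\[
G=\sum_r(\Id-\sF_r)h_re_r^\top+\sum_rf_rz_r^\top(\Id-\sE_r)+(\Id-\sF)G'(\Id-\sE).
\]
Then $G$ is Gaussian and independent of $(g_1,g_2)$. To see this, start from $G'$ and follow the construction. If the current projections are $\sE',\sF'$ and the next direction is $e_r$, replace the remainder $(\Id-\sF')G'(\Id-\sE')$ by
\[
(\Id-\sF')h_re_r^\top+(\Id-\sF')G'(\Id-\sE'-e_re_r^\top).
\]
This does not change its conditional law given the past. The directions $f_r$ are handled symmetrically, and the last replacement produces $G$.

The difference between $G$ and $\sH\sE+\sF\sZ^\top+(\Id-\sF)G'(\Id-\sE)$ is a sum of a fixed number of matrices $f_{r'}e_r^\top$ with $\mathcal N(0,1)$ coefficients, so its norm is bounded in probability. Now \eqref{stein} yields
\begin{equation}\label{kkt}
\frac{Gu_i^{\tau+1}}{\sqrt\nu}=w_i^\tau-w_i^{\tau+1}+\op(1),\qquad
y_i^\tau=\gamma_i+\frac{G^\top w_i^\tau}{\sqrt\nu}+xu_i^\tau+\op(1).
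\end{equation}

\emph{Step 4: comparison with the projection.} Let $v_i=\Pi_{K_i\cap\ker G}\gamma_i$. Since $(K_i\cap\ker G)^\circ=K_i^\circ+G^\top\R^J$, Moreau's theorem provides $w_i^*$ with
\[
v_i=\Pi_i(\gamma_i+G^\top w_i^*/\sqrt\nu).
\]
We have $|v_i|\le|\Pi_i\gamma_i|\le1+\op(1)$, and by sublinearity $|\Pi_i(G^\top w_i^*)|/\sqrt\nu\le|v_i|+|\Pi_i(-\gamma_i)|\le2+\op(1)$. On the other hand, Gordon's inequality \cite{Gor} and \cite[Proposition~10.2]{ALMT} give
\[
\E\min_{|w|=1}|\Pi_i(G^\top w)|\ge\E\max_{u\in K_i,\,|u|=1}\ip gu-\sqrt J\ge\sqrt{\delta(K_i)-1}-\sqrt J,
\]
and the minimum is a $1$-Lipschitz function of $G$. Therefore $|w_i^*|\le2/(1-\sqrt x)+\op(1)$.

Moreau's theorem also gives $(1-x)u_i^{\tau+1}=\Pi_i(y_i^\tau-xu_i^{\tau+1})$. Put $\eta_i=(1-x)u_i^{\tau+1}-v_i$. From \eqref{firm}, \eqref{contr}, \eqref{kkt} and $Gv_i=0$ we obtain
\[
|\eta_i|^2\le\ip{G\eta_i/\sqrt\nu}{w_i^\tau-w_i^*}+x\ip{\eta_i}{u_i^\tau-u_i^{\tau+1}}+\op(1)\le C_x\,x^{\tau/2}+\op(1),
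\]
where $C_x$ does not depend on $\tau$. As $\tau$ is arbitrary, $\ip{v_1}{v_2}\to(1-x)^2q_{12}(x)$ in probability. These variables are bounded in $L^2$, so we may take the conditional expectation given $G$. With $a_1,\dots,a_J$ being the rows of $G$, it equals $(1-x)\ip{m(K_1[J])}{m(K_2[J])}/\nu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{joint}]
Fix $x\in(0,1)$ and put $J=\lfloor x\nu\rfloor$, $\delta_{i,j}=\delta(K_i[j])$ and $m_{i,j}=m(K_i[j])$. Let $\mathcal F_j$ be generated by $a_1,\dots,a_j$. By \eqref{var} and \eqref{kin}, uniformly in $j\le J$,
\[
\E\delta_{i,j}=\delta(K_i)-j+O(1),\qquad\Var\delta_{i,j}\le\Var V_{K_i}=O(\nu).
\]
Let $\chi_j$ be the indicator of $\{\min_i\delta_{i,j}\ge(1-x)\nu/2\}$. By monotonicity, $\chi_0=\dots=\chi_J=1$ with probability tending to $1$. Again by \eqref{kin},
\[
\E[\delta_{i,j+1}\mid\mathcal F_j]=\delta_{i,j}-1+\pi_{i,j},\qquad\pi_{i,j}:=\P[V_{K_i[j]}=0\mid\mathcal F_j],
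\]
and $\E\pi_{i,j}=\P[V_{K_i}\le j]=O(1/\nu)$. Both $\chi_j(\delta_{i,j+1}-\delta_{i,j}+1-\pi_{i,j})$ and
\[
X_{i,j}:=-\chi_j\bigl(\ip{a_{j+1}}{m_{i,j}}^2-|m_{i,j}|^2\bigr)/\delta_{i,j}
\]
are martingale differences. By Lemma~\ref{one}, their difference has conditional variance $o(1)$, uniformly in $j<J$. Therefore
\[
\delta_{i,J}+J-\delta(K_i)=\sum_{j<J}X_{i,j}+\op(\sqrt\nu).
\]
Since $|m_{i,j}|^2\le\delta_{i,j}$, the $X_{i,j}$ have bounded conditional fourth moments, and
\[
\E[X_{i,j}X_{l,j}\mid\mathcal F_j]=2\chi_j\frac{\ip{m_{i,j}}{m_{l,j}}^2}{\delta_{i,j}\delta_{l,j}}\in[0,2].
\]
For $j=\lfloor y\nu\rfloor$ with $0<y<x$, this tends to $2q_{il}(y)^2$ in probability by Lemma~\ref{overlap}. By dominated convergence and the martingale central limit theorem \cite[Corollary~3.1]{HH}, the vector $((\delta_{i,J}+J-\delta(K_i))/\sqrt\nu)_i$ is asymptotically centered normal with covariances $2\int_0^xq_{il}(y)^2\,dy$.

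On $\{\chi_J=1\}$, the number $D(K_i)-J$ is the critical dimension of $K_i[J]$ with respect to $a_{J+1},a_{J+2},\dots$. By \eqref{Dmom},
\[
\E\bigl[\chi_J(D(K_i)-J-\delta_{i,J})^2\bigr]\le4(1-x)\nu+o(\nu).
\]
Letting $x\uparrow1$ completes the proof.
\end{proof}

\subsection{Weyl chambers and the concave majorant}
Let $W,W'$ be standard Brownian motions on $[0,\infty)$ with correlation $s$. Denote by $\sigma,\sigma'$ the slopes of their least concave majorants at time $1$, and put
\[
\psi(s):=2\,\E[\sigma\sigma'],\qquad s\in[-1,1].
\]
The density of $\sigma$ is $4(\Phi'(y)-y\Phi(-y))$, $y>0$; see \cite{Gro,CD}. Hence $\E\sigma^2=1/2$ and $\E\sigma=4/(3\sqrt{2\pi})$, that is,
\[
\psi(1)=1,\qquad b:=\psi(0)=\frac{16}{9\pi}.
\]
The chaos expansion of $\sigma$ shows that $\psi$ is a power series with non-negative coefficients. In particular, it is non-decreasing and convex on $[0,1]$.

\begin{lem}\label{weyl}
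For every $s\in[-1,1]$ we have $\Psi_{B^{(L)},B^{(L)}}(s)/(H_L/2)\to\psi(s)$ as $L\to\infty$.
\end{lem}

\begin{proof}
Let $u,u'$ be the projections onto $B^{(L)}$ of the vectors formed by the first $L$ unit increments of $W,W'$. Then $u_j$ is the positive part of the slope on $[j-1,j]$ of the concave majorant of $(W(i))_{i=0}^L$; see \cite[Chapter~1]{RWD}. For $y>0$ it follows that $\sqrt j\,u_j>y$ if and only if the first maximizer of $W(jt)/\sqrt j-yt$ over $t\in\{0,1/j,\dots,L/j\}$ is at least $1$.

Let $j\to\infty$ and $L/j\to\infty$. By Brownian scaling, these maximizers for $W$ and $W'$ converge jointly in law to the almost surely unique maximizers over $[0,\infty)$. Up to a null set, the maximizer of $W(t)-yt$ differs from $1$, and it exceeds $1$ if and only if $\sigma>y$. Thus $\sqrt j\,(u_j,u_j')\to(\sigma,\sigma')$ in law.

Now choose $j\in\{1,\dots,L\}$ independently at random, with probabilities $1/(jH_L)$. Then $j$ and $L/j$ tend to infinity in probability, so the convergence persists. Moreover, $\E[ju_j^2]=\delta(B^{(L)})/H_L=\E\sigma^2$. Hence $ju_j^2$ is uniformly integrable, and so is $ju_ju_j'$. We conclude that $\E\ip u{u'}/H_L=\E[ju_ju_j']\to\E[\sigma\sigma']$.
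\end{proof}

\begin{dfn}\label{rho}
For $k\in\N$ put
\[
\rho_k:=4\max_{0\le q\le1}\int_0^q\Bigl(\frac{\psi(s)}{2k+1}-s\Bigr)\,ds .
\]
\end{dfn}

Inserting $b\le\psi(s)\le b+(1-b)s$, we get
\begin{equation}\label{bounds}
\frac{2b^2}{(2k+1)^2}\le\rho_k\le\frac{2b^2}{(2k+1)(2k+b)}<\frac1{4k+2}.
\end{equation}
For example, $0.071<\rho_1<0.084$, and $\rho_k\sim128/(81\pi^2k^2)$ as $k\to\infty$.

\begin{lem}\label{integral}
Let $f=\psi/(2k+1)$ and let $q(x)$ solve $q=f(xq)$. Then $2\int_0^1q(x)^2\,dx=\rho_k$.
\end{lem}

\begin{proof}
By \eqref{lip} and Lemma~\ref{weyl}, we have $0<f\le1/3$ and $0\le f'\le1/3$ on $[0,1)$. So $f$ has a unique fixed point $q_*\in(0,1)$, and the maximum in Definition~\ref{rho} is attained there. On $[0,q_*]$ we have $f(s)\ge s$ and hence $f(s)>sf'(s)$. Thus $x=s/f(s)$ increases from $0$ to $1$ on this interval, and $q(x)=f(s)$. Substitution and integration by parts give
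\[
2\int_0^1q(x)^2\,dx=2\int_0^{q_*}\bigl(f(s)-sf'(s)\bigr)\,ds=4\int_0^{q_*}f(s)\,ds-2q_*^2=\rho_k.\qedhere
\]
\end{proof}

\section{A limit law for face numbers of cones generated by random walks}\label{sec4}

We return to the cone $C_n^B$ from the introduction. The following theorem is the main result of the paper.

\begin{theorem}[Limit Law in the Critical Window]\label{main}
Fix $k\in\N$, let $d\to\infty$ and assume \eqref{window}. Suppose that the steps have a covariance matrix $\Sigma$ and that
\begin{equation}\label{moment}
\log\E|\Sigma^{-1/2}\xi_1|^3=o(\sqrt d).
\end{equation}
Then, with $Z\sim\mathcal N(0,1)$ and $\rho_k$ as in Definition~\ref{rho},
\[
\frac{f_k(C_n^B)}{\binom nk}\tod\Phi\Bigl(\frac{-c+\sqrt{\rho_k}\,Z}{\sqrt{1-\rho_k}}\Bigr).
\]
\end{theorem}

Condition \eqref{moment} holds for all log-concave steps, and for steps with independent coordinates having a fixed law with finite third moment. In both cases the expectation is $O(d^{3/2})$. The next theorem describes what happens without this condition.

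\begin{theorem}[Arbitrary Steps]\label{free}
Let $d\to\infty$ and assume \eqref{window}.
\begin{itemize}
\item[(a)] If $1\le k=k(d)=o(\sqrt d/\log d)$, then for all symmetric step densities
\[
\Var R_{n,k}\le\frac{\Phi(c)\Phi(-c)}{2k+1}+o(1).
\]
If, in addition, $k\to\infty$, then $R_{n,k}\to\Phi(-c)$ in probability.
\item[(b)] For every fixed $k\in\N$ there are rotationally invariant step densities for which \eqref{new} holds with $\rho_k$ replaced by a number $\rho_k^*\in(\frac1{4k+2},1)$.
\end{itemize}
\end{theorem}

\begin{rem}
By \eqref{bounds}, the limit laws in Theorem~\ref{main} and Theorem~\ref{free}(b) differ for every $k$. The second limit has covariance $\sqrt{\rho_k^*}\,\Phi'(c)$ with $Z$, so its variance is at least $\Phi'(c)^2/(4k+2)$. Thus the order $1/k$ in (a) cannot be improved.
\end{rem}

To prepare the proofs, we express faces through critical dimensions. For $I=\{i_1<\dots<i_k\}\subseteq\{1,\dots,n\}$, let $\cA_I$ be the event that some $w\in\R^d$ satisfies
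\[
\ip w{S_i}=0\quad(i\in I),\qquad\ip w{S_j}>0\quad(j\notin I).
\]
Almost surely, any $d$ of the $S_j$ are linearly independent, and then $f_k(C_n^B)=\sum_I\ind_{\cA_I}$. If $I_1,I_2,\dots$ are uniform $k$-subsets, independent of each other and of the walk, it follows that
\begin{equation}\label{moments}
\E R_{n,k}^p=\P[\cA_{I_1}\cap\dots\cap\cA_{I_p}],\qquad p\in\N .
\end{equation}
Write $\ind_{[i,j]}\in\R^n$ for the indicator vector of $\{i,\dots,j\}$ and put
\[
T_I:=B^{(n)}+\lin\{\ind_{[1,i]}:i\in I\}=A^{(i_1)}\times A^{(i_2-i_1)}\times\dots\times A^{(i_k-i_{k-1})}\times B^{(n-i_k)} .
\]
The matrix with columns $\xi_1,\dots,\xi_n$ maps $\ind_{[1,j]}$ to $S_j$. By Motzkin's theorem of the alternative, $\cA_I$ almost surely coincides with the event that its kernel meets $T_I$ only at $0$. For Gaussian steps, taking the rows of this matrix as $a_1,\dots,a_d$, we get $\cA_I=\{D(T_I)\le d\}$.

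Next we replace $\cA_I$ by an event involving independent walks only. This is an approximate form of the decomposition into walks and bridges in \cite{KVZ2}. Assume \eqref{window} with $1\le k=o(\sqrt d/\log d)$, and put $\ell=\lfloor n/d^2\rfloor$. Call $I_1,\dots,I_p$ \emph{separated} if their $pk$ elements and the numbers $0,n$ have mutual distances greater than $2\ell$. For fixed $p$ this fails with probability $O(k^2/d^2)=o(1)$, and we disregard that event from now on. A separated set $I$ has $2k+1$ \emph{arms}
\[
(S_j)_{j=1}^\ell,\qquad(S_{i+j}-S_i)_{j=1}^\ell,\qquad(S_{i-j}-S_i)_{j=1}^\ell\qquad(i\in I).
\]
They are independent and, by symmetry, identically distributed. Separated sets share the first of these, the \emph{initial arm}, while all their other arms use disjoint sets of steps. Let $\cE_I$ be the event that the convex hull of the arms of $I$ does not contain $0$. Then $\cA_I\subseteq\cE_I$.

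For $M\in\N$ and $L=\lfloor\ell/M\rfloor$, let $K_I^M$ be the cone generated by the vectors
\begin{equation}\label{gen}
\ind_{[1,j]},\qquad\ind_{[i+1,i+j]},\qquad-\ind_{[i-j+1,i]}\qquad(i\in I,\ j=M,2M,\dots,LM).
\end{equation}
It is contained in $T_I$, and it is an orthogonal sum of $2k+1$ isometric copies of $B^{(L)}$.

\begin{lem}\label{arms}
Assume \eqref{window}, $1\le k=o(\sqrt d/\log d)$ and $k\log M=o(\sqrt d)$. Uniformly in separated $I$, we have $\delta(K_I^M)=\mu+o(\sqrt d)$ and
\[
\frac{D(K_I^M)-\mu}{\sqrt\mu}\tod\mathcal N(0,1),\qquad\E|D(T_I)-D(K_I^M)|=o(\sqrt d).
\]
Moreover, for all step densities, $\P[\cA_{I_1}]\to\Phi(-c)$ and $\P[\cE_{I_1}\setminus\cA_{I_1}]\to0$.
\end{lem}

\begin{proof}
We have $\delta(K_I^M)=(k+\frac12)H_L=\mu+O(k\log(dM))$. The variable $V_{K_I^M}$ is a sum of independent Bernoulli variables and has variance $\delta(K_I^M)-O(k)\sim\mu$. The normal limit follows from \eqref{inter}. Since $D(T_I)\ge D(K_I^M)$ and $\delta(T_I)\le(k+\frac12)H_n=\mu+O(k)$, the bound on the expectation follows from \eqref{Dmom}.

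Take $M=1$. For Gaussian steps we have $\cE_I=\{D(K_I^1)\le d\}$, so both $\P[\cA_{I_1}]$ and $\P[\cE_{I_1}]$ tend to $\Phi(-c)$. Neither probability depends on the step density. For $\P[\cA_{I_1}]=\E R_{n,k}$ this was recalled in the introduction. For $\P[\cE_{I_1}]$ we use \cite[Theorem~2.1]{KVZ2}: the probability that the joint convex hull of independent symmetric walks in general position contains $0$ depends only on $d$ and on their lengths. Since $\cA_I\subseteq\cE_I$, the last claim follows.
\end{proof}

\begin{lem}\label{coupling}
Let $\Sigma=\Id$, $\beta=\E|\xi_1|^3<\infty$ and $M=\lceil\beta d\rceil^{100}$. The walk $(S_j)$ can be coupled with a Gaussian walk $(W_j)$ such that, with probability $1-O(1/d)$,
\[
|S_j-W_j|\le\sqrt j/d\qquad\text{for all }j\ge M.
\]
\end{lem}

\begin{proof}
Note that $\beta\ge d^{3/2}$. Below, $C$ denotes absolute constants. By Yurinskii's theorem \cite[Section~10.4]{Pol}, for every $\eta>0$ a sum of $r$ steps can be coupled with a sum of $r$ Gaussian steps so that their distance exceeds $3\eta$ with probability at most $C\theta(1+|\log\theta|/d)$, where $\theta=r\beta d/\eta^3$. In particular, this probability is at most $C\sqrt\theta$.

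Put $i_0=\lceil\beta d\rceil^{10}$. Apply this coupling independently to the time block $(0,i_0^{10}]$ with $\eta=i_0^{4.9}$ and to the blocks $(i^{10},(i+1)^{10}]$, $i\ge i_0$, with $\eta=i^{3.9}$. Then fill in both walks conditionally on their block sums. The failure probabilities are at most $C\sqrt{\beta d}\,i_0^{-2.35}$ and $C\sqrt{\beta d}\,i^{-1.35}$, respectively.

The inequalities of Doob and Khintchine--Kahane give $\E\max_{j\le r}|S_j|^3\le C\beta r^{3/2}$, and the same holds for $W$. So the probability that one of the walks moves farther than $i^{4.9}$ from its position at time $i^{10}$ during the block $(i^{10},(i+1)^{10}]$ is at most $C\beta i^{-1.2}$.

All these probabilities add up to at most $C\beta d\,i_0^{-0.2}\le C/d$. Outside the corresponding events, for $i\ge i_0$ and $i^{10}\le j\le(i+1)^{10}$,
\[
|S_j-W_j|\le8i^{4.9}\le8i_0^{-0.1}\sqrt j\le8\sqrt j/(\beta d),
\]
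which suffices for $d\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Face numbers are invariant under linear isomorphisms, so let $\Sigma=\Id$. Take $M$ from Lemma~\ref{coupling}. By \eqref{moment} we have $\log M=o(\sqrt d)$, so Lemma~\ref{arms} applies. Fix $p$ and write $K_l=K_{I_l}^M$ for $l\le p$.

\emph{Step 1: passing to a Gaussian matrix.} Given $I_1,\dots,I_p$, couple their $2kp+1$ arms independently with Gaussian walks as in Lemma~\ref{coupling}. These walks are the arms of a Gaussian $d\times n$ matrix $G$, whose remaining columns are chosen independently and whose rows we take as $a_1,\dots,a_d$. We claim that
\begin{equation}\label{oneside}
\P[\cA_{I_l}\cap\{D(K_l)>d\}]\longrightarrow0 .
\end{equation}
Let $\mathcal V$ consist of the generators \eqref{gen} of $K_l$, each divided by $\sqrt j$. If $\cA_{I_l}$ occurs and the couplings succeed, then some unit vector $w$ satisfies
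\begin{equation}\label{margin}
\ip w{Gv}>-1/d\qquad\text{for all }v\in\mathcal V .
\end{equation}
Define $h\in\R^n$ to be $\pm(\sqrt j-\sqrt{j-1})$ at the $j$-th step of each arm of $I_l$, with the minus sign on the backward arms, and $0$ elsewhere. Then $\ip hv=1$ for all $v\in\mathcal V$, and $|h|^2\le(2k+1)H_\ell=O(d)$. Write $G=yh^\top/|h|+G'$, where $y=Gh/|h|$ is a Gaussian vector independent of $G'$. Let $Q$ be the convex hull of the points $-|h|G'v$, $v\in\mathcal V$.

Since $|h|Gv=y+|h|G'v$, the event $\{D(K_l)>d\}$ means that $y\in Q$, whereas \eqref{margin} implies $y+|h|w/d\notin Q$. If both hold, then $y$ lies in $Q$ within distance $|h|/d$ of its boundary. By Ball's theorem \cite{Ball}, every convex body in $\R^d$ has Gaussian perimeter at most $4d^{1/4}$. Integrating this bound over the inner parallel bodies of $Q$, we see that, given $G'$, the last event has probability at most $4d^{1/4}|h|/d=O(d^{-1/4})$. This proves \eqref{oneside}.

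By Lemma~\ref{arms}, the probabilities of $\cA_{I_l}$ and of $\{D(K_l)\le d\}$ have the same limit. In view of \eqref{oneside}, the probability of their symmetric difference tends to $0$. Hence \eqref{moments} becomes
\[
\E R_{n,k}^p=\P[D(K_1)\le d,\dots,D(K_p)\le d]+o(1).
\]

\emph{Step 2: the limit of the moments.} Up to isometry, the tuple $(K_1,\dots,K_p)$ does not depend on the separated sets. Two of these cones have one copy of $B^{(L)}$ in common, and all other copies are mutually orthogonal. By Lemma~\ref{weyl}, condition \eqref{ass} holds with $\nu=\mu$, $\psi_{ll}=\psi$ and $\psi_{il}=\psi/(2k+1)$ for $i\ne l$. We apply Proposition~\ref{joint}. The limiting variances equal $1$ by Lemma~\ref{arms}, and the other covariances equal $\rho_k$ by Lemma~\ref{integral}. Thus
\begin{equation}\label{equi}
\Bigl(\frac{D(K_l)-\mu}{\sqrt\mu}\Bigr)_{l\le p}\tod\bigl(\sqrt{1-\rho_k}\,Z_l-\sqrt{\rho_k}\,Z\bigr)_{l\le p}
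\end{equation}
with independent standard normal $Z,Z_1,\dots,Z_p$. Since $(d-\mu)/\sqrt\mu\to-c$, conditioning on $Z$ gives
\[
\E R_{n,k}^p\longrightarrow\E\Bigl[\Phi\Bigl(\frac{-c+\sqrt{\rho_k}\,Z}{\sqrt{1-\rho_k}}\Bigr)^p\Bigr].
\]
For random variables with values in $[0,1]$, convergence of all moments implies convergence in law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{free}]
(a) Let $X$ be the conditional probability of $\cE_I$ given the initial arm. It is the same for all separated $I$. The events $\cE_{I_1},\cE_{I_2}$ are conditionally independent given this arm, so \eqref{moments} and Lemma~\ref{arms} yield $\Var R_{n,k}=\Var X+o(1)$. The indicator of $\cE_I$ is a symmetric function of $2k+1$ i.i.d.\ arms. Its centered conditional expectations given the single arms are its projections onto mutually orthogonal subspaces of $L^2$. By Bessel's inequality,
\[
(2k+1)\Var X\le\Var\ind_{\cE_I}=\Phi(c)\Phi(-c)+o(1).
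\]
The second assertion follows because $\E R_{n,k}\to\Phi(-c)$ by Lemma~\ref{arms}.

(b) Let $\xi_j=\e^{\Lambda U_j}\zeta_j$, where the $U_j$ are uniform on $[0,1]$, the $\zeta_j$ are Gaussian vectors, and all are independent. Call a step of an arm a \emph{record} if its $U$-value exceeds those of the earlier steps of that arm. Keep $d,n$ fixed and let $\Lambda\to\infty$. After division by the largest factor $\e^{\Lambda U_j}$ occurring in it, each point of an arm converges to the vector $\pm\zeta_j$ of the latest record, with the minus sign on backward arms. Almost surely, $0$ is not on the boundary of the convex hull of these vectors. Hence $\ind_{\cE_I}\to\ind_{\cE_I^*}$ almost surely, where $\cE_I^*$ is the event that this hull avoids $0$. Choose $\Lambda=\Lambda(d)$ so large that $\P[\cE_I\triangle\cE_I^*]\le1/d$. By Lemma~\ref{arms}, we may then replace $\cA_{I_l}$ by $\cE_{I_l}^*$ in \eqref{moments}, up to $o(1)$.

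With respect to the matrix with columns $\zeta_j$, we have $\cE_{I_l}^*=\{D(O_l)\le d\}$, where $O_l$ is the orthant generated by the signed coordinate vectors at the records of the arms of $I_l$. The numbers of records in different arms are independent, and each is a sum of independent Bernoulli variables with parameters $1,1/2,\dots,1/\ell$. Since $\delta(O_l)$ is half the dimension of $O_l$, the vector $((\delta(O_l)-\mu)/\sqrt\mu)_l$ is asymptotically centered normal with variances $1/2$ and covariances $1/(4k+2)$.

Put $\psi_*(s)=2\E[Y_+Y_+']$, where $Y,Y'$ are standard normal with correlation $s$. The orthants satisfy \eqref{ass} in probability, with $\nu=\mu$, $\psi_{ll}=\psi_*$ and $\psi_{il}=\psi_*/(2k+1)$ for $i\neq l$. Apply Proposition~\ref{joint} conditionally on $(U_j)$. The conditional law of $((D(O_l)-\delta(O_l))/\sqrt\mu)_l$ converges in probability to a fixed centered normal law. Its variances equal $1/2$, by \eqref{inter} and because $V_{O_l}$ is binomial. Its covariances have a common value $\rho'\in(0,2/9]$, because $0<q_{il}\le1/3$ for $i\ne l$.

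The two vectors are therefore asymptotically independent. Adding them gives \eqref{equi} for the cones $O_l$, with $\rho_k^*=1/(4k+2)+\rho'$ in place of $\rho_k$, and we conclude as before.
\end{proof}

For Gaussian steps, the restriction on the growth of $k$ can be removed completely.

\begin{theorem}[Growing $k$]\label{growing}
For Gaussian steps,
\[
\lim_{k\to\infty}\ \sup_{n\ge d>k}\Var R_{n,k}=0 .
\]
\end{theorem}

\begin{proof}
Consider cones $K,K'$ such that $V_K$ and $V_{K'}$ are sums of independent Bernoulli variables and, for some $\nu\to\infty$,
\begin{equation}\label{crit}
\begin{gathered}
\delta(K)\sim\delta(K')\sim\nu,\qquad\ip{m(K)}{m(K')}=o(\nu),\\
\liminf\min\{\Var V_K,\Var V_{K'}\}/\nu>0 .
\end{gathered}
\end{equation}
By \eqref{lip}, every subsequence has a further subsequence along which \eqref{ass} holds. There $\psi_{12}(0)=0$, so $q_{12}\equiv0$. The normal limit in Proposition~\ref{joint} thus has independent components, which are non-degenerate by \eqref{inter}. Hence \eqref{crit} implies
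\[
\sup_j\bigl|\Cov(\ind_{D(K)\le j},\ind_{D(K')\le j})\bigr|\longrightarrow0 .
\]

The variance of $R_{n,k}$ is the average of $\Cov(\ind_{\cA_I},\ind_{\cA_{I'}})$ over independent uniform $k$-subsets $I,I'$. It suffices to show that this covariance tends to $0$ in probability along every sequence with $k\to\infty$ and $k/n\to\alpha\in[0,1]$. Apart from $k$ ones, all Bernoulli parameters of $V_{T_I}$ are at most $1/2$, so $\Var V_{T_I}\ge(\delta(T_I)-k)/2$.

First, let $\alpha=0$ and put $\nu=k\log(n/k)$. Concavity of the logarithm gives $\delta(T_I)\le(1+o(1))\nu$. Put $\ell'=\lfloor(n/k)/\log(n/k)\rfloor$. All but $\op(k)$ of the $2k$ elements of $I$ and $I'$ have distance greater than $2\ell'$ from the other elements and from $0,n$. As in \eqref{gen}, the arms of length $\ell'$ at these elements generate subcones of $T_I$ and $T_{I'}$. These subcones are orthogonal to each other and have $\delta=(1+\op(1))\nu$. By \eqref{sub}, their vectors $m$ differ from $m(T_I)$ and $m(T_{I'})$ by $\op(\sqrt\nu)$. So $T_I,T_{I'}$ satisfy \eqref{crit} in probability.

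Next, let $0<\alpha<1$. Seen from two independent uniform positions, the set $I$ converges locally to two independent Bernoulli$(\alpha)$ sequences. Let $\mathcal L$ be the length of the block containing the origin in such a sequence. Computing two moments, we get $\delta(T_I)/n\to\E[H_{\mathcal L}/\mathcal L]$ in probability, and this limit exceeds $\E[1/\mathcal L]=\alpha$.

The coordinates of $m(A^{(r)})$ and $m(B^{(r)})$ are bounded in absolute value by $\E\sup_j|g_1+\dots+g_j|/j<\infty$, where the $g_j$ are independent standard normal, as the description by concave majorants shows. Those of $m(A^{(r)})$ change sign when their order is reversed, because $A^{(r)}$ is invariant under $x\mapsto-(x_r,\dots,x_1)$. Given $\mathcal L$, the origin is uniform in its block. Hence the coordinates of $m(T_I)$ at the two positions converge in law to independent centered variables, and
\[
\E\ip{m(T_I)}{m(T_{I'})}^2=\sum_{j,j'}\bigl(\E[m(T_I)_j\,m(T_I)_{j'}]\bigr)^2=o(n^2),
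\]
since the summands are bounded and tend to $0$ whenever $j,j'$ move away from each other and from $0,n$. Again \eqref{crit} holds in probability.

Finally, let $\alpha=1$. By general position, $\cA_I$ almost surely coincides with the event that the row space of the step matrix meets $T_I^\circ$ non-trivially. This row space is distributed as the kernel of a Gaussian $(n-d)\times n$ matrix. So we may replace $\cA_I,\cA_{I'}$ by $\{D(T_I^\circ)>n-d\}$ and $\{D(T_{I'}^\circ)>n-d\}$. Here $T_I^\circ=\pos\{e_{j+1}-e_j:j\notin I\}$, with the standard basis $e_1,\dots,e_n$ and $e_{n+1}=0$. Among the $2(n-k)$ generators of the two polar cones, all but $\op(n-k)$ are orthogonal to all the others. If $n-k$ stays bounded, the two cones are orthogonal with probability tending to $1$, and then the events are independent. If $n-k\to\infty$, the polar cones satisfy \eqref{crit} in probability with $\nu=(n-k)/2$.
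\end{proof}

\section{Application to compressed sensing with a fixed matrix}\label{sec5}

We use the model of \cite[Section~5]{KS}. A monotone signal with $k$ jumps is a vector $x=\sum_{i\in I}c_i\ind_{[1,i]}\in B^{(n)}$, where $c_i>0$ and $I$ is a uniform $k$-subset of $\{1,\dots,n\}$. It is measured by the Gaussian matrix $G_d$ with rows $a_1,\dots,a_d$, independent of $x$. It is uniquely recovered if $(x+\ker G_d)\cap B^{(n)}=\{x\}$.

By \cite[Theorem~5.1]{KS}, the probability of this event tends to $\Phi(-c)$ in the window \eqref{window}. That probability is an average over both the signal and the matrix. If one matrix is used for many signals, the relevant quantity is its own success rate
\[
r_n(d):=\P\bigl[(x+\ker G_d)\cap B^{(n)}=\{x\}\bigm|a_1,a_2,\dots\bigr].
\]

\begin{theorem}\label{sensing}
Fix $k\in\N$, let $n\to\infty$ and put $\mu=(k+\frac12)\log n$. There are random variables $Y_n$, depending only on $a_1,a_2,\dots$, such that $Y_n\to\mathcal N(0,1)$ in law and
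\[
\sup_{d\ge0}\Bigl|r_n(d)-\Phi\Bigl(\frac{d-\mu-\sqrt{\rho_k\mu}\,Y_n}{\sqrt{(1-\rho_k)\mu}}\Bigr)\Bigr|\longrightarrow0\quad\text{in probability}.
\]
\end{theorem}

\begin{proof}
The tangent cone of $B^{(n)}$ at $x$ is $T_I$, so unique recovery means that $D(T_I)\le d$. Let $\mathcal Q_n$ be the conditional law of $(D(T_I)-\mu)/\sqrt\mu$ given $a_1,a_2,\dots$. Apply Lemma~\ref{arms} and Step~2 of the proof of Theorem~\ref{main} with $M=1$ and with $\lfloor\mu\rfloor$ in the role of $d$. They show that \eqref{equi} holds with $T_{I_l}$ in place of $K_l$.

Consequently, all mixed moments of the integrals $\int f\,d\mathcal Q_n$, with $f$ bounded and continuous, converge to the corresponding moments for the random measure $\mathcal N(-\sqrt{\rho_k}\,Z,1-\rho_k)$. Thus $\mathcal Q_n$ converges in law to this random measure with respect to the weak topology. Let $\sqrt{\rho_k}\,Y_n$ be the smallest median of $\mathcal Q_n$. Both the smallest median of a law and its Kolmogorov distance from the normal law with that median and variance $1-\rho_k$ are continuous at every non-degenerate normal law. The continuous mapping theorem gives both assertions.
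\end{proof}

So the transition curve of an individual matrix is steeper than the averaged curve by the factor $(1-\rho_k)^{-1/2}$, and it is shifted by a random number of measurements of order $\sqrt{\log n}$. At $d=\lfloor\mu\rfloor$ the average success rate tends to $1/2$, while the variance of $r_n(d)$ tends to $(\arcsin\rho_k)/(2\pi)$. For signals with one jump, \eqref{bounds} shows that the limiting standard deviation exceeds ten percentage points.

\end{document}
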